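# Algebraic Laws for Probabilistic NetKAT: Decidable for Regular Expressions, Undecidable with One Test

Claude

*Autonomous unpublished manuscript*

**Abstract.** Equivalence of two given history-free ProbNetKAT programs is decidable. We ask which equations between terms with variables are *laws*, valid for all programs over all packet spaces. For terms with no probabilistic choice under a star, we characterize the laws by isomorphism of languages over an infinite alphabet of samples. Using this characterization, we show that it is decidable whether an identity between regular expressions is a law. The same holds for choice-free terms with tests that are while programs or have no nested stars. For general terms of Kleene algebra with tests the problem is $\Pi^0_1$-complete, already with one program variable, one test variable and star height two. It is also $\Pi^0_1$-complete for test-free terms with one probabilistic choice on each side. Hence no effective proof system derives exactly the laws of history-free ProbNetKAT.

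## 1 Introduction

An algebraic law is useful because it is proved once and then applied everywhere. A compiler may use a rewrite rule without knowing the programs that it rewrites or the network on which they run. NetKAT [4] inherits its laws from Kleene algebra with tests (KAT). They have a complete axiomatization and can be decided in polynomial space [5, 6].

ProbNetKAT [2, 3] adds random choice and loses some of these laws, including idempotence and distributivity. Smolka, Kumar, Foster, Hsu, Kahn, Kozen and Silva [1] showed that its history-free fragment still has a decidable equivalence problem. They interpret programs as finite stochastic matrices and compute the Kleene star in closed form. Their procedure checks any single instance of a rewrite rule. It does not check the rule, which has instances over packet spaces of every size.

This paper asks which laws their algebras of stochastic matrices satisfy. In particular, *which theorems of KAT remain true when the variables stand for random programs?* To our knowledge, earlier work gives individual laws and criteria for finitary operations, but does not consider the decision problem in the presence of iteration.

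The answer depends on tests, although in the deterministic theory tests do not even change the complexity.

| Terms on both sides | Deciding whether the equation is a law |
|---|---|
| No tests, no choice under a star | Decidable |
| No nested stars, no choice under a star | Decidable |
| Choice-free while programs | Decidable |
| No choice, one program variable, one test variable, star height two | $\Pi^0_1$-complete |
| No tests, one choice per side | $\Pi^0_1$-complete |

These restrictions apply only to the equation. The programs substituted into it are arbitrary. The table settles every signature obtained by omitting some of tests, choice and star: the problem is undecidable exactly when star is present together with tests or choice.

**Contributions and outline.** Section 2 introduces the main ideas through examples. Section 3 interprets programs as random relations and shows that history-free and full ProbNetKAT have the same laws.

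In Section 4 we give a language model that is sound and complete for terms with no choice under a star (Theorem 4.3). In Section 5 we decide isomorphism in this model for a class of *clocked* terms, which yields the first three rows of the table (Theorem 5.6). The proof is a reduction to Courcelle's theorem on equational graphs [7].

In Section 6 we prove the last two rows (Theorems 6.2 and 6.3), starting from Krob's theorem on min-plus automata [8]. We discuss related work in Section 7 and conclude in Section 8.

## 2 Overview

Write $0$ for drop, $1$ for skip, and $e\approx f$ if $e=f$ is a law. Think of $x$ as one hop over an unreliable link.

**Samples.** Every use of $x$ draws fresh randomness. If $x=1\oplus_{1/2}0$, then $x$ delivers a packet with probability $1/2$, while $x\mathbin{\&}x$ delivers it with probability $3/4$. So we give each sample a name. The term $x^*$ then has the language
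$$\{\varepsilon,\ x_1,\ x_1x_2,\ x_1x_2x_3,\dots\}.$$
Up to renaming, $1\mathbin{\&}x;x^*$ has the same language, and $x^*\approx 1\mathbin{\&}x;x^*$. The mirror image $1\mathbin{\&}x^*;x$ has the language $\{\varepsilon, x', x_1x', x_1x_2x',\dots\}$. Here the word of length one is a suffix of the word of length two, so no renaming works. The mirrored unfolding rule is not a law.

**Wildcards.** The loop $(1\mathbin{\&}x)^*$ keeps a copy of each packet and retries forever. Whatever $x$ can do with positive probability eventually happens, so the loop is deterministic. We describe it with a *wildcard* letter $x$, standing for all possible samples at once. This explains why
$$x^{***}\approx x^{**}\approx(1\mathbin{\&}x)^*,\qquad\text{although}\qquad x^{**}\not\approx x^*.$$

**Absorption.** A word of wildcards subsumes the corresponding words of samples. This produces less obvious laws, such as
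$$x^*\mathbin{\&}(x;x)^{**}\ \approx\ x;(x;x)^*\mathbin{\&}(x;x)^{**}.$$
On the left, the sample words of even length are absorbed. The rest match those on the right, under a renaming that relates loops running at different speeds. A decision procedure has to find such renamings.

**Counting.** With a test, one can write a loop body that makes progress using wildcards only. The index of the next sample then reveals how many such iterations have passed. This counter is the source of undecidability.

## 3 Background: Programs as Random Relations

### 3.1 Syntax

Fix finite sets $X$ of program variables and $T$ of test variables. A *test* $b$ is a Boolean combination of $0$, $1$ and variables in $T$. Terms are given by
$$e::= b\mid x\mid e\mathbin{\&}e\mid e;e\mid e^*\mid e\oplus_r e\qquad(x\in X,\ r\in\mathbb Q\cap(0,1)).$$
A term is *choice-free* if it has no $\oplus$, and *test-free* if its only tests are $0$ and $1$. A *regular expression* is a term that is both. *While programs* are built from tests and variables by sequencing, conditionals $b;e\mathbin{\&}\neg b;f$ and loops $(b;e)^*;\neg b$.

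An *instance* chooses a finite packet space, a history-free program for each variable in $X$, and a predicate for each variable in $T$. We call $e=f$ a *law*, written $e\approx f$, if the two sides are equivalent in every instance. As in [1], this means that they give the same output distribution on every input set.

### 3.2 Semantics

Let $\mathsf{At}=2^T$ be the set of *atoms*. A *model* consists of a countable set $U$, an atom for each point of $U$, and a distribution $\rho_x$ on relations on $U$ for each $x\in X$. A term denotes a distribution $[\![e]\!]$ on relations:

- A test denotes the identity on the points that satisfy it, and $x$ denotes $\rho_x$.
- The operators $\&$ and $;$ take the union and the composition of independent samples.
- The operator $\oplus_r$ takes a convex combination.
- The term $e^*$ denotes the distribution of $\bigcup_{n\ge0}E_1\cdots E_n$, where the $E_i$ are independent samples of $[\![e]\!]$.

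**Proposition 3.1.** *For all terms $e,f$, the following are equivalent.*

1. *$e\approx f$.*
2. *The two sides are equivalent under every substitution of predicates and programs of full ProbNetKAT, with* dup.
3. *$[\![e]\!]=[\![f]\!]$ in every model.*

*Proof.* See Appendix A. ∎

From now on we work with models.

## 4 Sample Semantics

Until Section 4.3, all terms are choice-free.

### 4.1 Sites and wildcards

A *guarded string* of length $n$ is a word $\alpha_0c_1\alpha_1\cdots c_n\alpha_n$, where the $\alpha_i$ are atoms and the $c_i$ are letters. The product $w\cdot w'$ fuses the last atom of $w$ with the first atom of $w'$, and is defined only if they agree. The usual language $L(e)$ over $X$ [5] sends a test to the set of its atoms and $x$ to $\mathsf{At}\,x\,\mathsf{At}$. It interprets the operators by union, product and iterated product. Put $\nu(e)=L(e)\cap\mathsf{At}$ and $\bar\nu(e)=\mathsf{At}\setminus\nu(e)$.

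A *site* of $e$ is a string
$$s_1i_1\cdots s_di_d\,o.$$
Here $o$ is an occurrence of a program variable, $s_1,\dots,s_d$ are the stars enclosing it from the outside in, and $i_1,\dots,i_d\ge1$ are *counters*. The *label* of the site is the variable at $o$. Letters of $X$ are called *wildcards*.

We define a language $W(e)$ of guarded strings over sites and wildcards:
$$W(b)=L(b),\qquad W(x)=\mathsf{At}\,o\,\mathsf{At}\quad\text{for the occurrence $o$ of $x$},$$
$$W(e\mathbin{\&}f)=W(e)\cup W(f),\qquad W(e;f)=W(e)\cdot W(f).$$
For a star $s$ with body $g$, let $W_i$ be $W(g)$ with $s\,i$ prefixed to every site. With $\nu=\nu(g)$ and $\bar\nu=\bar\nu(g)$, put
$$W(g^*)=\bigcup_{n\ge0}(\bar\nu\cdot W_1)\cdots(\bar\nu\cdot W_n)\cdot\bigl(\mathsf{At}\cup\nu\cdot L(g^*)\bigr).\tag{1}$$
Thus a packet uses individual samples until it reaches an atom at which it can wait. From there on it uses wildcards.

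The *erasure* of a word replaces every site by its label.

**Lemma 4.1.** *The erasures of the words of $W(e)$ form $L(e)$. No site occurs twice in a word of $W(e)$, and $W(e)$ has finitely many words of each length.*

*Proof.* By induction on $e$. Only the star needs an argument. Splitting a product of words of $L(g)$ at its first factor that starts in $\nu$ gives
$$L(g^*)=(\bar\nu\cdot L(g))^*\cdot(\mathsf{At}\cup\nu\cdot L(g^*)),$$
which proves the first claim. The second holds because the $W_i$ use disjoint sets of sites. For the third, $W(g)\cap\mathsf{At}=\nu$, so every word of $\bar\nu\cdot W_i$ has positive length. Hence $n$ in (1) is at most the length of the word. ∎

Write $w\preceq w'$ if $w'$ is obtained from $w$ by replacing some sites by their labels. The *sample language* $M(e)$ is the set of $\preceq$-maximal words of $W(e)$. Every word of $W(e)$ lies below one of these.

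Two such languages are *isomorphic*, written $\cong$, if a label-preserving bijection between the sites that occur in them maps one onto the other. Atoms and wildcards stay fixed.

### 4.2 Soundness

Fix a model. Interpret an atom as the identity on its points. Interpret the wildcard $x$ as the set of pairs that belong to a sample of $\rho_x$ with positive probability. Interpret each site with label $x$ as its own independent sample of $\rho_x$.

For a language $W$, let $R[W]$ be the union, over its words, of the composed relations. This map sends products to compositions. It is deterministic on languages without sites.

**Lemma 4.2.** *Almost surely $R[M(e)]=R[W(e)]$, and this relation has distribution $[\![e]\!]$.*

*Proof.* There are countably many pairs and sites, so almost surely each site's relation is contained in its wildcard's relation. This proves the first claim. It also shows that $R[W(g)]\subseteq R[L(g)]$ almost surely for every $g$.

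Conversely, each pair in $R[L(g)]$ belongs to $R[W(g)]$ with positive probability. Indeed, by Lemma 4.1 a witnessing word is the erasure of a word of $W(g)$, whose sites are distinct and hence independent.

We prove the second claim by induction. All cases but the star follow from independence. For $g^*$, the relations $E_i=R[W_i]$ are independent samples of $[\![g]\!]$. Put $\bar E=R[L(g)]$. We show that almost surely
$$\bigcup_mE_1\cdots E_m=R[W(g^*)].$$

Take a path $u_0\,E_1\,u_1\cdots E_m\,u_m$. If none of $u_0,\dots,u_{m-1}$ has its atom in $\nu$, then the summand $n=m$ of (1) covers it. Otherwise let $u_n$ be the first that does. Then $(u_n,u_m)\in\bar E^*=R[L(g^*)]$, so the summand $n$ covers it.

For the reverse inclusion, the words ending with the factor $\mathsf{At}$ are immediate. So suppose that $(u_0,u)\in E_1\cdots E_n$, that the atom of $u$ is in $\nu$, and that $(u,u')\in\bar E^k$ with $k\ge1$. The events
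$$(u,u')\in E_{jk+1}\cdots E_{jk+k}\qquad(j\ge0)$$
are independent and have the same positive probability. Almost surely one of them occurs with $jk\ge n$. Since $\nu\subseteq W(g)$, we have $(u,u)\in E_i$ for all $i$. Therefore $(u_0,u')\in E_1\cdots E_{jk+k}$. There are only countably many choices of $(u,u',k,n)$, so this holds for all of them at once. ∎

### 4.3 Completeness

Suppose that no choice in $e$ lies under a star. Picking a branch of every choice, independently and with the stated probabilities, gives a random choice-free term. We call it a *resolution* of $e$. Since $\&$ and $;$ are affine in each argument, $[\![e]\!]$ is the corresponding mixture of the denotations of the finitely many resolutions.

**Theorem 4.3 (Characterization).** *Let $e,f$ have no choice under a star. Then $e\approx f$ if and only if their resolutions give the same probability to each isomorphism class of sample languages. In particular, for choice-free terms,*
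$$e\approx f\iff M(e)\cong M(f).$$

*Proof.* The "if" direction follows from Lemma 4.2.

For the converse, let $M_n(g)$ be the finite set of words of $M(g)$ of length at most $n$. An isomorphism $M_{n+1}(g)\cong M_{n+1}(h)$ restricts to one at level $n$, and each level has finitely many isomorphisms. By König's lemma, $M(g)\cong M(h)$ if this holds at every level. So we can fix $n$ such that, among the resolutions of $e$ and $f$, isomorphism at level $n$ implies isomorphism.

Let $N$ bound the number of sites in these languages $M_n(g)$, and take $K>2N$. We build a model whose points are the guarded strings of length at most $n$ over $X\times\{1,\dots,K\}$. The atom of a point is its last atom. To sample $\rho_x$, choose a uniform *color* $k$ and take the relation
$$\{(u,\ u\,(x,k)\,\alpha): u\text{ has length}<n,\ \alpha\in\mathsf{At}\}.$$

Sampling the sites of a resolution $g$ amounts to choosing a coloring $\kappa$ of them. Let $O_g(\kappa)$ be the image of the input set $\mathsf{At}$ under $R[M(g)]$. It is obtained from $M_n(g)$ by coloring sites according to $\kappa$ and coloring the occurrences of wildcards in all possible ways. Call $\kappa$ *proper* if it is injective on the sites of $M_n(g)$. This fails with probability at most $N^2/K$.

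Suppose that $O_g(\kappa)=O_h(\lambda)$ with $\kappa,\lambda$ proper. Choose a color $k_0$ that neither uses on these sites. Order the points by allowing any letter $(x,k)$ to be raised to $(x,k_0)$. Let $\hat\kappa$ send a site $v$ with label $x$ to $(x,\kappa(v))$, and send the wildcard $x$ to $(x,k_0)$. Define $\hat\lambda$ likewise.

The map $\hat\kappa$ is an order embedding, so $\hat\kappa(M_n(g))$ is an antichain. Its downward closure is $O_g(\kappa)$. The same holds for $h$. Taking maximal elements gives $\hat\kappa(M_n(g))=\hat\lambda(M_n(h))$. Hence $M_n(g)\cong M_n(h)$, and so $M(g)\cong M(h)$.

For an isomorphism class $c$, let $\Omega_c$ be the set of outputs of properly colored resolutions in $c$. We have shown that these sets are pairwise disjoint. So the probability that $e$ produces an output in $\Omega_c$ is within $N^2/K$ of the probability that its resolution lies in $c$. The same holds for $f$. If $e\approx f$, the two output distributions agree, and letting $K\to\infty$ finishes the proof. ∎

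Erasing $M(e)$ gives $L(e)$, so every choice-free law is a theorem of KAT by [5].

## 5 Deciding Laws of Clocked Terms

Call a choice-free term *clocked* if, for each subterm $g^*$, every word of $\bar\nu(g)\cdot W(g)$ contains a site. Each of the $n$ iterations in (1) then leaves a visible trace.

**Lemma 5.1.** *Regular expressions, choice-free terms without nested stars, and while programs are clocked.*

*Proof.* For a regular expression $g$, induction shows that if $W(g)$ has a word without sites, then $\nu(g)=\mathsf{At}$. In that case $\bar\nu(g)$ is empty.

For the other two classes it suffices to show that $W(g)$ has no wildcards for each loop body $g$. A word without sites then has length zero, and so lies in $\nu(g)$. This is clear when $g$ is star-free.

For a while program $g$, induction shows that if $\alpha\in\nu(g)$, then $\alpha$ is the only word of $L(g)$ starting with $\alpha$. Indeed, in a sequence $\alpha$ belongs to $\nu$ of both factors, in a conditional it selects one branch, and in a loop it falsifies the guard. Loop bodies $b;g$ are themselves while programs. So $\nu\cdot L((b;g)^*)=\nu$ in (1), and no wildcard is ever introduced. ∎

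Fix a clocked term $e$. We encode $M(e)$ as a regular language, turn this into a canonical infinite graph, and generate that graph by a finite grammar.

### 5.1 A finite encoding

An *iteration* of depth $k\ge0$ is a string $s_1i_1\cdots s_ki_k$, where $s_1$ is an outermost star and each later star is directly nested in the one before. For $k\ge1$, deleting the last counter gives a *run* of depth $k$. A site *lies in* each iteration and run that is a prefix of it.

Equation (1) and clockedness give the following property.

> **(C)** Among the sites of a word of $W(e)$, those in a given iteration or run are consecutive. The iterations of a run appear in the order $1,2,\dots,m$, with none missing.

The *code* of a site $v$ in a word is the pair $(o,j)$. Here $o$ is its occurrence, and $j$ is the depth of the deepest iteration containing both $v$ and the preceding site $u$. For the first site we put $u=\bot$ and $j=0$. There are finitely many codes.

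By (C), we can recover $v$ as $\mathrm{next}(u,(o,j))$, computed as follows.

- Copy the first $j$ counters from $u$. This requires $u$ to have the same first $j$ stars as $o$.
- If $o$ has a $(j+1)$st star and $u$ has the same one, add one to that counter of $u$.
- Set all remaining counters to $1$.

The result shares exactly $j$ nonempty iterations with $u$. So the partial map $\mathrm{next}(u,-)$ is injective. Let $\mathrm{code}(w)$ replace each site of $w$ by its code.

**Lemma 5.2.** *The language $\mathrm{code}(M(e))$ is effectively regular.*

*Proof.* First consider $W(e)$. Replace each site by $(o,S)$, where $S$ is the set of enclosing stars in whose current iteration it is the first site. The resulting languages satisfy the defining equations of $W$, with one change. In (1), every factor $\bar\nu\cdot W_i$ becomes the same language, obtained from the encoding of $\bar\nu\cdot W(g)$ by adding $s$ to the set $S$ of the first site. All these operations effectively preserve regularity. If $o$ has $d$ enclosing stars, then $j=d-|S|$. So $\mathrm{code}(W(e))$ is effectively regular.

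For maximality we use the effective equivalence between regular languages and monadic second-order logic on finite words [10]. Let $p<q$ be site positions in $\mathrm{code}(w)$, where $w\in W(e)$. Property (C) gives the following first-order descriptions.

- They lie in the same iteration of depth $k$ iff every code in $(p,q]$ has $j\ge k$.
- They lie in the same run of depth $k$ iff they share an iteration of depth $k-1$ and have the same $k$th star.
- The $k$th counter at $q$ is $1$ iff every earlier site in its run of depth $k$ is in its iteration of depth $k$.
- Within a run, the counter at $q$ exceeds that at $p$ by one iff they lie in different iterations of the run and every site between them lies in one of these two.

So, for each code $c$, the statements "the site at $q$ is $\mathrm{next}(\text{site at }p,c)$" and "the site at $q$ is $\mathrm{next}(\bot,c)$" are first-order definable.

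Now $w$ is not maximal iff there is a word $y\in\mathrm{code}(W(e))$ of the same length such that:

1. $y$ agrees with $w$ outside the site positions of $w$;
2. at each site position, $y$ has either a code or the label of the site, and it has the label at least once;
3. whenever $y$ has a code $c$ at $q$, the site of $w$ at $q$ is $\mathrm{next}(u,c)$, where $u$ is the site of $w$ at the previous code position of $y$, or $\bot$ if there is none.

Indeed, by induction along $y$, condition 3 says that the sites decoded from $y$ are those of $w$ at the same positions. The existence of $y$ is a monadic second-order property of $\mathrm{code}(w)$. ∎

### 5.2 A canonical graph

Codes depend on the syntax of $e$, so we cannot compare them directly. Assume $M(e)\neq\emptyset$. Let $D$ be the minimal deterministic automaton of $\mathrm{code}(M(e))$, with its dead state removed.

A *configuration* is a pair $(v,q)$, where $v$ is a site or $\bot$ and $q$ is a state of $D$. The initial configuration is $(\bot,q_0)$. A transition $q\xrightarrow{c}q'$ gives the edges
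$$(v,q)\xrightarrow{c}(v,q')\quad\text{if $c$ is an atom or a wildcard},$$
$$(v,q)\xrightarrow{\text{step}}(\mathrm{next}(v,c),q')\quad\text{if $c$ is a code and $\mathrm{next}(v,c)$ is defined}.$$

The vertices of the graph $\Gamma(e)$ are the reachable configurations and the sites that occur in them. Besides the edges above, it has an edge labeled $\mathrm{own}_x$ from $(v,q)$ to $v$ whenever $v$ is a site with label $x$. Loops with two further labels mark the initial and the accepting configurations.

**Lemma 5.3.** *For clocked $e,f$ with nonempty sample languages, $\Gamma(e)\cong\Gamma(f)$ iff $M(e)\cong M(f)$.*

*Proof.* The language $M(e)$ can be read off the accepting paths of $\Gamma(e)$, by reading each step edge as the site that owns its target. Every site vertex is read on some accepting path, because $D$ has no dead state. This proves one direction.

For the other, we describe $\Gamma(e)$ in terms of $M=M(e)$ alone. Each prefix $y$ of a word of $M$ leads to a configuration, and all reachable configurations arise this way. Take two prefixes with the same last site $v$, where $v=\bot$ if there is none. By minimality, they lead to the same state iff they have the same coded continuations. Decoding from $v$ is injective, so this holds iff they have the same continuations in $M$.

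Thus the configurations correspond bijectively to the pairs $(\text{last site of }y,\ y^{-1}M)$. Edges correspond to extending $y$ by one symbol. The initial pair is that of the empty prefix, and a pair is accepting iff $y\in M$. This description is invariant under label-preserving renaming of sites. ∎

### 5.3 A finite grammar

A *deterministic hyperedge-replacement grammar* has a finite initial hypergraph and finitely many nonterminals, each with exactly one rule. A rule replaces a nonterminal hyperedge by a finite hypergraph, glued along the attachment vertices. Rewriting all nonterminals forever produces an *equational graph*.

**Theorem 5.4 (Courcelle [7]).** *Given two such grammars, it is decidable whether the edge-labeled graphs that they generate are isomorphic.*

**Proposition 5.5.** *A grammar for $\Gamma(e)$ can be computed from $e$.*

*Proof.* We first show that reachability is periodic. Write the counters in unary and view a site as a stack with $o$ on top. To compute $\mathrm{next}$, one pops down to a specified star and pushes a bounded word, so a pushdown system simulates the edges between configurations. The reachable configurations of a pushdown system form an effectively regular set [11].

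We can therefore compute $m\ge2$ such that reachability of $(v,q)$ is unchanged when a counter $i\ge m$ is replaced by $i+m$. Identify counters that are at least $m$ and congruent modulo $m$. The *type* of an iteration is its image under this identification. There are finitely many types.

Next we construct a tree decomposition. For a nonempty iteration $I$, let $I^+$ be $I$ with its last counter increased by one. Arrange the iterations in a tree rooted at the empty iteration. The children of $I$ are $I^+$, if defined, and the iterations $I\,s\,1$. Let $F(I)$ be the finite set of sites in $I$ whose remaining counters are all $1$. Define the bag
$$\beta(I)=\{\bot\}\cup\bigcup_{J}\bigl(F(J)\cup F(J^+)\bigr),$$
where $J$ ranges over the iterations that are prefixes of $I$, and $F(J^+)$ is omitted when $J$ is empty. The bags have three properties.

*(a) Edges are covered.* If $I$ is the deepest iteration containing $v$, then $\beta(I)$ contains $v$ and every $\mathrm{next}(v,c)$. The latter lies in some $F(J^+)$ if a counter was increased, and in some $F(J)$ otherwise. The root bag contains every $\mathrm{next}(\bot,c)$.

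*(b) The bags containing a site $v$ are connected.* If all counters of $v$ are $1$, then $v$ is in every bag. Otherwise, cut $v$ after its last counter greater than $1$, obtaining an iteration $H^+$. Then $v\in F(H^+)$. Moreover, $v\in F(J)$ forces $J$ to extend $H^+$, and $v\in F(J^+)$ forces $J=H$. Hence $v\in\beta(I)$ iff $I$ extends $H$ or $H^+$. The extensions of an iteration form a connected subtree, and $H^+$ is a child of $H$.

*(c) The local structure depends only on the type.* Name a site of $\beta(I)$ by its occurrence, the depth of $J$, and the choice of $J$ or $J^+$. Consider $\beta(I)$ together with the bags of its children. At a star where $I$ has counter $i$, every named site has one of the values $1,i,i+1,i+2$. At any other star it has the value $1$ or $2$. In both cases the name specifies which.

So the stars of $I$, together with the set of its counters that equal $1$, determine which names denote the same site and how $\mathrm{next}$ acts on them. The type of $I$ records this information. It also determines which configurations over these sites are reachable, and the types of the children.

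Now take one nonterminal for each type, attached to the vertices of $\Gamma(e)$ that lie over $\beta(I)$. Its rule adds the edges out of the configurations whose site has $I$ as its deepest iteration. The configurations over $\bot$ are handled at the root. For each child $I'$, the rule creates the vertices over $\beta(I')\setminus\beta(I)$ and attaches the nonterminal of $I'$. The initial hypergraph is the nonterminal of the root.

By (c), the rules are well defined and computable. By (b), each vertex is created exactly once. By (a), every edge is generated. ∎

**Theorem 5.6 (Decidability).** *Let $e,f$ have no choice under a star, and suppose that all their resolutions are clocked. Then it is decidable whether $e\approx f$. This applies in particular to regular expressions, to while programs, and to terms with no choice under a star that are test-free or have no nested stars.*

*Proof.* By Lemma 5.2 we can decide which resolutions have an empty sample language. By Lemma 5.3, Proposition 5.5 and Theorem 5.4, we can sort the others into isomorphism classes. It remains to compare the rational weights of the classes, by Theorem 4.3. The special cases follow from Lemma 5.1. ∎

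The problem is PSPACE-hard already for regular expressions. For a fresh variable $y$, we have $M((1\mathbin{\&}g;y)^*)=L(g;y)^*$. So $(1\mathbin{\&}g;y)^*\approx(1\mathbin{\&}h;y)^*$ iff $L(g)=L(h)$, and the latter problem is PSPACE-complete [12].

## 6 Undecidability

A *min-plus automaton* is a nondeterministic finite automaton with weights in $\mathbb N$ on its transitions. Its value on a word is the least total weight of an accepting run, or $\infty$ if there is none. Krob [8] proved that it is undecidable whether two such automata agree on all words. The reduction from two-counter machines in [9] shows that this problem is $\Pi^0_1$-complete. We use it in the following form.

**Lemma 6.1.** *From two min-plus automata one can compute an alphabet $\Sigma$ containing letters $\vdash$ and $\dashv$, a set of allowed pairs in $\Sigma^2$, and finite sets $A,B\subseteq\Sigma^+$ with the following properties. Call the other pairs forbidden. Let $G$ consist of the words that start with $\vdash$, end with $\dashv$, and have no forbidden pair as a factor.*

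1. *For each $a\in A\cup B$, the word $aa$ contains a forbidden pair.*
2. *If the automata agree, then $A^n\cap G=B^n\cap G$ for all $n$.*
3. *Otherwise some $w\in G$ has $\min\{n:w\in A^n\}\ne\min\{n:w\in B^n\}$, where $\min\emptyset=\infty$.*

*Proof.* See Appendix A. ∎

The set of laws is in $\Pi^0_1$, because instances can be enumerated and each can be checked by [1, Corollary 5.8]. So only hardness needs proof below.

### 6.1 One test

**Theorem 6.2.** *Deciding $e\approx f$ is $\Pi^0_1$-complete for choice-free terms of star height at most two with one program variable and one test variable.*

*Proof.* Let $X=\{x\}$ and $T=\{b\}$. Write $b$ and $\bar b$ for the two atoms.

*Encoding.* Take the data of Lemma 6.1 and add a letter $z$ to $\Sigma$. Allow the pairs $z{\vdash}$, ${\dashv}z$ and $zz$, and forbid all other pairs containing $z$. Encode $z$ as $b\,x\,b$, and the $k$th letter of $\Sigma$, for $k\ge1$, as $b\,(x\,\bar b)^k\,x\,b$. Extend this by products to a map $y\mapsto\hat y$ on words. The encoding of a letter has the atom $b$ only at its ends. So the map is injective, and it preserves and reflects the factor relation.

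*Producing wildcards.* Let $w$ be a guarded string over $x$ whose first atom $\alpha$ differs from its last atom $\alpha'$. Read $w$ as a term, and put
$$\langle w\rangle=\alpha;(\alpha\mathbin{\&}w)^*;\alpha'.$$
The body $g$ has $\nu(g)=\{\alpha\}$, and all its words start with $\alpha$. So only $n=0$ contributes to (1). Since $L(g^*)=\mathsf{At}\cup\{w\}$, we obtain $W(\langle w\rangle)=\{w\}$, written with wildcards.

If $y$ contains a letter of $\Sigma$, we can cut $\hat y$ at an atom $\bar b$ and compose two such terms. This gives a term $[y]$ of star height one with $W([y])=\{\hat y\}$.

*The equation.* Let $\mathit{forb}$ be the union of the terms $[y]$ over all forbidden pairs $y$. Each such pair contains a letter of $\Sigma$. Let $[A]$ be the union of the terms $[a]$ over $a\in A$. Put
$$Z=b;x;b,\qquad \mathit{bad}=(1\mathbin{\&}x)^*;\mathit{forb};(1\mathbin{\&}x)^*,$$
$$e_A=Z;(Z\mathbin{\&}[A])^*;Z\ \mathbin{\&}\ \mathit{bad},$$
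and define $e_B$ likewise. The language $W(\mathit{bad})$ consists of all wildcard strings that contain an encoded forbidden pair.

Write $z_0$ and $z_\infty$ for the sites of the two outer copies of $Z$. Write $z_i$ for the site of the inner copy in iteration $i$. The body $Z\mathbin{\&}[A]$ has empty $\nu$. So, suppressing the encoding, the first summand contributes exactly the words
$$z_0\,y_1\,z_{n_1}\,y_2\,z_{n_2}\cdots y_k\,z_{n_k}\,y_{k+1}\,z_\infty,\tag{2}$$
where $k\ge0$, $0=n_0<n_1<\dots<n_k$, $y_i\in A^{n_i-n_{i-1}-1}$ for $i\le k$, and $y_{k+1}\in A^*$.

If (2) contains a forbidden pair, it lies strictly below its erasure, which is in $W(\mathit{bad})$. Otherwise it is maximal. Indeed, any word above it has the same erasure, so is not in $W(\mathit{bad})$ and again has the form (2). In such words the erasure determines which positions are sites.

Hence $M(e_A)$ consists of $W(\mathit{bad})$ and the words (2) in which every $y_i$ is empty or belongs to $G$.

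*Correctness.* If the automata agree, Lemma 6.1(2) shows that $M(e_A)$ and $M(e_B)$ coincide under our naming of sites. So $e_A\approx e_B$.

Conversely, suppose that $e_A\approx e_B$. Theorem 4.3 gives an isomorphism. On either side, the only word whose erasure encodes $z^{k+2}$ is $z_0z_1\cdots z_kz_\infty$. So the isomorphism preserves the name of every site. For $y\in G$,
$$z_0\,y\,z_{n+1}\,z_\infty\in M(e_A)\iff y\in A^n,$$
and likewise for $B$. Thus $A^n\cap G=B^n\cap G$ for all $n$, and the automata agree by Lemma 6.1(3). ∎

By Theorem 5.6, neither the test variable nor the second level of stars can be removed.

### 6.2 One choice

**Theorem 6.3.** *Deciding $e\approx f$ is $\Pi^0_1$-complete for test-free terms that each contain a single choice, which is fair.*

*Proof.* Take $X=\Sigma$ and $T=\emptyset$, so that guarded strings are ordinary words. For a regular expression $g$, put $g^\circ=(1\mathbin{\&}g)^*$. Then $W(g^\circ)=L(g)^*$, written with wildcards.

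Choose regular expressions $g_1,g_2,g_3$ for the words that contain a forbidden pair, start with a letter other than $\vdash$, and end with a letter other than $\dashv$, respectively. Each of these languages is closed under concatenation. So $h=g_1^\circ\mathbin{\&}g_2^\circ\mathbin{\&}g_3^\circ$ has $W(h)=\Sigma^*\setminus G$.

Let $p_A$ be the union of $1$ and the terms $a^\circ$ for $a\in A$. Its language is $\tilde A=\{\varepsilon\}\cup\bigcup_{a\in A}a^*$. Put
$$f_A=(p_A\oplus_{1/2}0)^*\mathbin{\&}h,$$
and define $f_B$ likewise.

By Lemma 4.2, both $p_A$ and $h$ are deterministic in every model. With probability $2^{-n-1}$, the loop picks $p_A$ exactly $n$ times before it first picks $0$. In that case $f_A$ evaluates to
$$R[\tilde A^n\cup(\Sigma^*\setminus G)].$$
By Lemma 6.1(1), we have $\tilde A^n\cap G=\bigcup_{k\le n}(A^k\cap G)$. If the automata agree, the displayed relations for $A$ and $B$ are therefore equal for every $n$. So $f_A\approx f_B$.

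Otherwise take $w=w_1\cdots w_\ell$ from Lemma 6.1(3), with least exponents $n_A\ne n_B$. On $U=\{0,\dots,\ell\}$, interpret each letter $\sigma$ as the fixed relation $\{(i-1,i):w_i=\sigma\}$. The pair $(0,\ell)$ then has probability $2^{-n_A}$ under $f_A$ and $2^{-n_B}$ under $f_B$, where $2^{-\infty}=0$. So $f_A\not\approx f_B$. ∎

**Corollary 6.4.** *For the terms of Theorem 6.2, and for those of Theorem 6.3, no recursively enumerable proof system derives exactly the laws. No computable function of the equation bounds the size of a smallest refuting instance.*

*Proof.* A $\Pi^0_1$-complete set is not recursively enumerable. A computable bound would make the problem decidable, by checking finitely many instances with [1]. ∎

## 7 Related Work

The closest work is [1], which supplies the algebras that we study and our $\Pi^0_1$ upper bound. The earlier papers on ProbNetKAT [2, 3] establish individual laws and observe that the language is not a KAT. Our semantics of star follows the infinite stochastic process of [2]. Representing a set-valued process by random union-preserving maps is familiar from Harris's additive processes [13]. Kahn [14] proves several comparisons between concrete ProbNetKAT programs with histories undecidable. In our setting the programs are history-free, and every individual instance is decidable.

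Gautam [15] and Grätzer and Lakser [16] studied which identities pass from an algebra to its algebra of subsets. Giving each occurrence of a variable its own name is the basic idea of that work. Dahlqvist, Parlant and Silva [17] give sufficient conditions for a monad to preserve an equation, and apply them to a star-free language modeled on ProbNetKAT. Parlant, Rot, Silva and Westerbaan [18] give converses, and prove preservation undecidable when the monad is part of the input. These results do not cover the ProbNetKAT star, which draws infinitely many samples of its argument. That is where wildcards and absorption arise.

Other probabilistic variants of Kleene algebra have decidable equational theories. Guarded KAT [19] and its probabilistic extension [20] follow a single thread of control. For example, they equate $b;x\mathbin{\&}\neg b;x$ with $x$. This is not a law here, since the sample languages have two sites and one site. Ong, Ma and Kozen [21] combine probability with multisets of agents that make independent choices, and Ong and Kozen [22] decide equivalence in that model. In ProbNetKAT, packets share the outcome of a choice and duplicates are merged.

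The model in Theorem 4.3 adds random colors to the standard relational representation of guarded strings [5]. Hiding the state of an automaton in the position of a cut, as in Lemma 6.1, is a standard device from morphic characterizations of regular languages [23]. Kunc [24] proves related undecidability results about powers of finite languages. Weighted automata have also been used to prove undecidability for a NetKAT with explicit weights [25].

## 8 Conclusion

We can decide which identities between regular expressions remain valid in ProbNetKAT. We cannot decide, or even enumerate, the theorems of KAT that do. Both results come from one language model, in which a loop that can wait turns samples into wildcards.

Several questions remain. We have no upper bound matching the PSPACE lower bound in the decidable cases, and no natural axiomatization of them. Our decision procedure also does not cover choice under a star. It would be useful to know which restrictions on such loops restore decidability.

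## A Omitted Proofs

**Proof of Proposition 3.1.** Predicates, assignments and dup act on each history separately, so they denote fixed relations. The clauses of Section 3.2 then assign a random relation $R_p$ to every program $p$. It is a relation on histories, and can be taken on packets if $p$ is history-free.

We claim that the image $R_p(a)$ has the output distribution of $p$ on input $a$. The proof is by induction, and the finitary operators are immediate from independence. The $n$th unrolling of $p^*$ is represented by $\bigcup_{k\le n}E_1\cdots E_k$, and its images of $a$ increase to $R_{p^*}(a)$. By [1, Lemmas 3.3 and A.1], the probability that $p^*$ outputs a superset of a given finite set is the limit of these probabilities for its unrollings. Such events determine the distribution, which proves the claim.

The claim gives (3)⇒(2). The implication (2)⇒(1) holds because the history-free semantics is a restriction of the full one [1, Proposition 3.1].

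For (1)⇒(3), first take a model with $U$ finite and all probabilities rational. Use packets with two fields ranging over $U$, and let the variables act on the second field $\mathsf f$. This is an instance, because every relation is a union of programs $\mathsf f{=}u;\mathsf f{\leftarrow}u'$ and every rational mixture can be written with $\oplus$. On the input $\{(u,u):u\in U\}$, a term outputs its sampled relation. So $[\![e]\!]=[\![f]\!]$ in this model.

Now take any model, and let finite sets $U_n$ increase to $U$. For each sample $R$ of a variable, put $R^n=R\cap U_n^2$, except on an event of probability at most $2^{-n}$, where we put $R^n=\emptyset$. Using independent auxiliary randomness, choose this event so that every value of $R^n$ has rational probability. This defines a finite rational model on $U_n$, coupled with the given model.

By the Borel–Cantelli lemma, almost surely every sample has the following property: $R^n\subseteq R$, and each pair in $R$ belongs to $R^n$ for all large $n$. Tests have this property too. It is preserved by composition and countable union, and by choice if we reuse the same coins. So the relation of each term in the finite models converges pointwise, almost surely, to its relation in the given model. Equality of distributions passes to the limit. ∎

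**Proof of Lemma 6.1.** Let the automata read the alphabet $\Delta$. Add $2$ to every weight. This does not affect whether they agree.

Let $C$ bound the weights of both automata. Next to each transition of weight $c$, add parallel transitions of weights $c+1,\dots,C$. Values are unchanged. If an automaton has value $d(u)$ on $u$, the weights of its accepting runs on $u$ now form the integer interval $[d(u),C|u|]$, which is empty if $d(u)=\infty$.

Replace each transition of weight $c$ by a chain of $c-1$ $\varepsilon$-transitions through fresh states, followed by one transition that reads the letter. Since $c\ge2$, no transition is a loop. For a common $m$, number the states of each automaton within $1,\dots,m-1$, with the original states first, so that $\varepsilon$-transitions increase the number.

Put $\Sigma=\Delta\cup\{t_1,\dots,t_m,\vdash,\dashv\}$. Allow the pairs
$${\vdash}t_1,\qquad t_it_{i+1},\qquad t_m\delta,\qquad\delta t_1,\qquad t_m{\dashv}\qquad(1\le i<m,\ \delta\in\Delta).$$
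With $\tau=t_1\cdots t_m$, the set $G$ consists of the words
$$w_u={\vdash}\,\tau\,\delta_1\,\tau\cdots\delta_k\,\tau\,{\dashv}\qquad(u=\delta_1\cdots\delta_k\in\Delta^*).$$
Let $A$ consist of the following words for the first automaton, and define $B$ likewise for the second:

- ${\vdash}\,t_1\cdots t_q$ for each initial state $q$;
- $t_{q+1}\cdots t_{q'}$ for each $\varepsilon$-transition from $q$ to $q'$;
- $t_{q+1}\cdots t_m\,\delta\,t_1\cdots t_{q'}$ for each $\delta$-transition from $q$ to $q'$;
- $t_{q+1}\cdots t_m\,{\dashv}$ for each final state $q$.

A word that enters $q$ ends with $t_q$, and a word that leaves $q$ starts with $t_{q+1}$. So two of these words meet in an allowed pair exactly when the first enters the state that the second leaves. As there are no loops, this proves (1).

It also shows that $w_u\in A^n$ iff the first automaton has an accepting run on $u$ with $n-2$ transitions. Therefore
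$$\{n:w_u\in A^n\}=[\,d(u)+2,\ C|u|+2\,],$$
where $d$ is the value of the first automaton after the initial shift of weights. The same formula holds for $B$ and the second automaton, with the same upper endpoint. Claims (2) and (3) follow. ∎
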